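# The Value of Progress Reports in Straggler Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard model of straggler replication assumes that the scheduler learns nothing about a running copy until it finishes. We determine how much computing cost can be saved by dropping this assumption. In our model a copy pays a start-up time $\Delta$ and then runs through $k$ stages of i.i.d. duration, reporting after each. New copies start from scratch. Let $\psi$ be the least cost per task achievable without reports. For every $k\ge2$ we find, up to absolute constants, the largest factor by which an adaptive policy can undercut $\psi$, over all stage distributions. For policies that launch at most $r$ copies per task on average, the factor is $\Theta(r^{1/3})$ with one halfway report, and its supremum over $k$ is $\Theta(r^{1/(e-1)}/\ln r)$. If launches are unrestricted and $\psi\le\rho\Delta$, the corresponding factors are $\Theta(\rho^{1/4})$ and $\Theta(\rho^{1/e}/(\ln\rho)^{1-1/e})$. Shifted exponential execution times attain these exponents, although without reports they allow no saving at all. We also bound the latency that is lost by giving up reports, for policies with a fixed limit on launches per task.

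## 1 Introduction

A parallel job ends when its slowest task does, so computing frameworks run extra copies of tasks that fall behind. Wang, Joshi and Wornell [1] analyzed the resulting trade-off between latency and machine time. Their scheduler receives no intermediate feedback. Deployed schedulers such as LATE [2] and Mantri [3] do watch the progress of each copy, and use it to choose what to replicate or kill.

It is not obvious what this information is worth. If a machine keeps one speed throughout a task, an early report predicts the finishing time. If its speed fluctuates independently over time, which is one of the two settings offered in [1] to justify the model, a report says nothing about the remaining stages.

In this work we give tight bounds on the cost that reports can save. For a fixed number of reports, the saving is bounded in the first setting and unbounded in the second.

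### 1.1 Related prior work

The analysis in [1] covers single-fork policies, which replicate the unfinished tasks at one point in time. For shifted exponential execution times, all of them cost at least as much as running each task once. Joshi, Soljanin and Wornell [4] relate the cost of replication to log-concavity of the tail. Aktaş and Soljanin [5] analyze relaunching and coded redundancy. These works use completion feedback only. Xu and Lau [6] optimize speculative execution schemes that include straggler detection.

Minimizing cost is a restart problem. Luby, Sinclair and Zuckerman [7] showed that a fixed timeout is optimal when runs cannot be observed. They also showed that the optimum is within a constant factor of $\inf_\ell \ell/F_X(\ell)$. We use both facts.

Restarts guided by observations were studied by Kautz et al. [8] and Streeter [9], and a related Markov chain problem by Dumitriu, Tetali and Winkler [10]. Our Lemma 1 is an instance of that theory and is not claimed as new. Those works describe the best policy for a given instance. We ask how much better it can be than the best policy without observations, and we know of no earlier answer for i.i.d. stages.

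### 1.2 Our contributions

For tasks made of $k$ i.i.d. stages, we prove a lower bound on cost that holds for every stage distribution, every number of tasks and every adaptive policy. We match it by examples, up to constants that do not depend on $k$. In particular, undercutting the best policy without reports by a factor $g$ takes $\Omega(g^3)$ launches per task with one halfway report. It takes $\Omega(g^{e-1})$ launches however many reports there are.

We then turn to latency. A policy that launches at most $r$ copies of each task can be replaced by one that forks once and reads no reports. Its cost obeys the same power law up to a factor $\ln r$, and its extra latency is at most $\ln r$ times the original cost per task. For the shifted exponential distribution of [1] with a small shift, we give a policy with reports that lowers both metrics. Finally, we allow the stage distribution to depend on the machine. With no start-up time and fixed $k$, the largest saving then becomes $\Theta(r^{1-1/k})$.

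Section 2 sets up the model. Section 3 states the results for independent stages, and Section 4 those for machine-dependent stages. Section 5 discusses consequences and open questions. The proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Notation

We write $F_X$ for the c.d.f. of $X$, and $X_{1:r}$ for the minimum of $r$ independent copies of $X$. The relation $A\lesssim B$ means that $A\le KB$ for an absolute constant $K$, and $A\asymp B$ means $A\lesssim B\lesssim A$. For $k\ge2$ and $x\ge 2$, define

$$
\beta_k=\Big(1-\frac1k\Big)^k,\qquad \gamma_k=\frac{\beta_k}{1-\beta_k},\qquad \Lambda_k(x)=\min\Big\{1,\ \frac1{\ln x}+\frac{\ln x}{k^2}\Big\}.
$$

As $k$ grows, $\beta_k$ increases from $1/4$ to $1/e$, and $\gamma_k$ increases from $1/3$ to $1/(e-1)$.

### 2.2 System Model

A job has $n$ parallel tasks. A copy of a task, if left alone, runs for

$$X=\Delta+Y_1+\dots+Y_k .$$

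Here $\Delta\ge0$ is a fixed start-up time, spent before the first stage. The stage times $Y_j\in(0,\infty)$ have a common c.d.f. $G$ and are independent across stages and copies. A copy sends a report at the end of each stage, so $k=2$ means one intermediate report. Every new copy starts from the beginning. We write

$$m(\theta)=\mathbb E[\min(Y,\theta)].$$

### 2.3 Scheduling Policy

A *policy* knows $\Delta$ and $G$. It may launch and kill copies at any time, using its own random bits and all past reports from all tasks. When a copy finishes, the other copies of its task are terminated. A report due at the instant of a kill is delivered first. We assume that finitely many copies are launched in bounded time and that every task finishes almost surely.

A policy is *blind* if it ignores intermediate reports. All the policies of [1] are blind.

**Definition 1 (Threshold policy).** Fix finite $\theta_1,\dots,\theta_k$ with $G(\theta_j)>0$. Run one copy of each task. Whenever a copy has spent time $\theta_j$ in stage $j$ without reporting, kill it and launch a new one.

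### 2.4 Performance Metrics

Following [1], the *latency* $T$ is the time at which the last task finishes, and the *cost* $C$ is the total running time of all copies divided by $n$. We also use $R$, the total number of launches divided by $n$.

Under a threshold policy, the expected number of copies per task that pass stage $j$ is $N_j=1/\prod_{i>j}G(\theta_i)$. Therefore

$$
\mathbb E[R]=N_0,\qquad \mathbb E[C]=\Delta N_0+\sum_{j=1}^kN_{j-1}\,m(\theta_j).\tag{1}
$$

Our benchmark is

$$\psi=\inf_{\ell:\,F_X(\ell)>0}\frac{\mathbb E[\min(X,\ell)]}{F_X(\ell)} .$$

By Lemma 1 below, this is the infimum of $\mathbb E[C]$ over blind policies, with no limit on their launches. We consider only instances with $\psi>0$.

**Definition 2 (Gain).** The *gain* of a policy is $\psi/\mathbb E[C]$. Taking suprema over $\Delta$, $G$, $n$ and policies, let

- $V_k(r)$ be the supremum of the gain subject to $\mathbb E[R]\le r$;
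- $U_k(\rho)$ be the supremum of the gain subject to $\psi\le\rho\Delta$, with no limit on launches.

## 3 Analysis of policies with progress reports

### 3.1 Performance characterization

For a given instance, the optimal cost is found by a recursion.

**Lemma 1 (Optimal cost).** *For $\eta\ge0$, set $v_0=\Delta+\eta$ and*

$$v_j=\inf_{\theta:\,G(\theta)>0}\frac{v_{j-1}+m(\theta)}{G(\theta)} .$$

*The infimum of $\mathbb E[C]+\eta\,\mathbb E[R]$ equals $v_k$, both over all policies and over threshold policies. The infimum of $\mathbb E[C]$ over blind policies equals $\psi$.*

Our main result determines how far apart these optima can be.

**Theorem 1 (Gain and launches).** *Let $k\ge2$ and $r\ge2$.*

*(a) Every policy with $\mathbb E[R]\le r$ has $\mathbb E[C]\ge0.3\,\psi\,r^{-\gamma_k}$.*

*(b) Uniformly in $k$ and $r$,*

$$V_k(r)\asymp r^{\gamma_k}\Lambda_k(r).$$

The exponent has a short explanation. Choose the time unit so that $\psi=1$, and fix $k$. A stage can end within time $\theta$ with probability at most about $\theta^{1/k}$. Otherwise a blind policy could cheaply wait for a copy whose $k$ stages are all that fast. A policy that spends time $c$ on $N$ copies in a stage therefore gets at most about $N^{1-1/k}c^{1/k}$ of them through it. Starting from $r$ copies and requiring one to survive $k$ stages forces $c$ to be at least of order $r^{-\gamma_k}$. The factor $\Lambda_k$ accounts for the time spent waiting on copies that are then killed.

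When $\Delta>0$, each launch has a price, and no separate limit on launches is needed.

**Theorem 2 (Gain and start-up time).** *Let $k\ge2$ and $\rho\ge2$.*

*(a) Every policy has $\mathbb E[C]\ge0.3\,\Delta^{\beta_k}\psi^{1-\beta_k}$.*

*(b) Uniformly in $k$ and $\rho$,*

$$U_k(\rho)\asymp\rho^{\beta_k}\Lambda_k(\rho)^{1-\beta_k}.$$

**Corollary 1.** *For $r,\rho\ge2$ we have $V_2(r)\asymp r^{1/3}$ and $U_2(\rho)\asymp\rho^{1/4}$. Moreover,*

$$
\sup_kV_k(r)\asymp\frac{r^{1/(e-1)}}{\ln r},\qquad \sup_kU_k(\rho)\asymp\frac{\rho^{1/e}}{(\ln\rho)^{1-1/e}} .
$$

These statements compare costs only, and the cheapest blind policy might be slow. The next theorem controls both metrics. It uses a variant of the single-fork policy of [1] that may start with several copies and forks at a fixed time.

**Theorem 3 (Replacing reports by one fork).** *Suppose a policy of finite expected cost never launches more than $r$ copies of any task, where $r\ge3$ is an integer. Then there are $\tau\ge0$ and an integer $d\ge0$, possibly larger than $r$, with the following property. Consider the blind policy that launches $d$ copies of each task at time $0$, and at time $\tau$ replaces the copies of each unfinished task by $r$ new ones. Its latency $T'$ and cost $C'$ satisfy*

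$$
\mathbb E[T']\le\mathbb E[T]+\ln r\cdot\min\{\mathbb E[T],\mathbb E[C]\},\qquad \mathbb E[C']\le65\,r^{\gamma_k}\ln r\cdot\mathbb E[C].
$$

For fixed $r$ and bounded cost per task, the extra latency does not grow with $n$.

### 3.2 Shifted exponential execution time

Let $X$ be $\Delta$ plus an exponential variable of rate $\mu$, where the shift is the start-up time. Taking the $k$-th root of the Laplace transform shows that the stages must be gamma distributed, with shape $1/k$ and rate $\mu$. Here $\psi=\Delta+1/\mu=\mathbb E[X]$, so no blind policy is cheaper than running each task once.

**Theorem 4.** *For this distribution and every real $r\ge2$, there is a threshold policy with $\mathbb E[R]=r$ and*

$$
\mathbb E[C]\le\bar c:=r\Delta+\frac{3\,(1+\min\{k,2\ln r\})}{\mu}\,r^{-\gamma_k},\qquad \mathbb E[T]\le\bar c\,(1+3\ln n).
$$

*If $0<\mu\Delta\le1/4$, the choice $r=(\mu\Delta)^{\beta_k-1}$ gives $\bar c\le(3k+4)(\mu\Delta)^{\beta_k}/\mu$, while every policy costs at least $0.3\,(\mu\Delta)^{\beta_k}/\mu$.*

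To see the mechanism, take $k=2$, $\mu=1$ and $\Delta=0$. Half of a task takes less than $\theta$ with probability about $\sqrt\theta$. Give $r$ copies time $r^{-4/3}$ each for the first half, and about $r^{1/3}$ of them pass. Give these time $r^{-2/3}$ each for the second half, and about one finishes. Each half costs about $r^{-1/3}$. The report predicts nothing about the second half, but it identifies the few copies that are worth a longer wait.

By [1, Theorem 2], a single-fork policy with $d$ running copies after the fork has latency $(1+o(1))\ln n/(d\mu)$ as $n\to\infty$. For fixed $d$ and $k$ and small $\mu\Delta$, Theorem 4 thus reduces both its latency and its cost by a factor of order at least $(\mu\Delta)^{-\beta_k}$. It does so with only one running copy per task.

**Remark 1.** The exponent in Theorem 3 cannot be lowered. For large $r$, take $\Delta=0$ and use Theorem 4 with parameter $(r-1)/\ln r$, but never kill the $r$-th copy. That copy is launched with probability at most $1/r$. The cost is $O(r^{-\gamma_k}\ln^2r)/\mu$, whereas every blind policy costs at least $1/\mu$.

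**Remark 2.** A heavy right tail does not by itself give a large gain. For the Pareto distribution with minimum $x_m$ and index $\alpha\ge1$, every policy costs at least $x_m$. The timeout $2x_m$ shows that $\psi\le4x_m$, so the gain is at most $4$.

## 4 Machine-dependent execution times

Some of the variation between copies may be due to lasting differences between machines. To model this, let each copy run on a fresh machine whose type $\omega$ is drawn independently and is not observed. Given $\omega$, the stage times are i.i.d. with c.d.f. $G_\omega$. A machine has *constant speed* if $G_\omega$ is a point mass.

**Theorem 5.** *Consider this model with $\Delta=0$.*

*(a) If all machines have constant speed, the gain of every policy is at most $k$.*

*(b) For $r\ge2$, the supremum of the gain over all such models and all policies with $\mathbb E[R]\le r$ lies between $r^{1-1/k}/(2k)$ and $16k\,r^{1-1/k}$.*

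Table 1 compares the three settings.

| Source of variation | One halfway report | Fixed $k$ |
|---|---|---|
| Constant machine speeds | at most $2$ | at most $k$ |
| Independent stages | $\Theta(r^{1/3})$ | $\Theta(r^{\gamma_k})$ |
| Both machine type and stages | $\Theta(r^{1/2})$ | $\Theta(r^{1-1/k})$ |

*Table 1: Largest gain with $\Delta=0$ and at most $r$ launches per task on average.*

## 5 Concluding remarks

### 5.1 Main Implications

The execution time distribution determines the performance of every blind policy, but it does not determine the value of reports. An exponential execution time can come from constant machine speeds, and then a halfway report saves at most a factor $2$. It can also come from independent stages, and then the same report saves an arbitrarily large factor. A trace of start and finish times cannot distinguish these cases.

With independent stages, large savings require many launches and a start-up time that is small compared with $\psi$. If either condition fails, the best blind policy is within a modest factor of the optimal cost.

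### 5.2 Future Directions

Theorem 3 assumes a hard limit on launches, and we do not know whether its logarithmic factors are necessary. It would be useful to have a latency guarantee under a limit on the average number of launches. Our benchmark places no launch limit on the blind policy, and imposing one leads to a different extremal problem. It would also be interesting to find the exponent when stage times form a Markov chain.

## A Appendix

Throughout, write $b=1-1/k$, $\beta=\beta_k$, $\gamma=\gamma_k$ and $W=1-\beta\ge1-1/e$. Let $a_j=b^{k-j}/k$ for $1\le j\le k$. Then $a_j\le1/k$, $\sum_ja_j=W$, $\gamma=\beta/W$ and $1+\gamma=1/W$.

### A.1 Results on a single stage

**Patience.** Index the copies by task and order of launch, and draw all their stage times in advance. Fix a copy and a stage $j$. Condition on the policy's random bits, the stage times of all other copies, and the earlier stage times of this copy. These determine whether the copy enters stage $j$. They also determine its *patience* $\Theta\in[0,\infty]$, the time for which it would be left running in that stage if it never reported.

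The actual run agrees with this hypothetical run until the stage ends. So the copy passes the stage exactly when $Y_j\le\Theta$, and it spends time $\min(Y_j,\Theta)$ there. Under our conditioning, $Y_j$ still has c.d.f. $G$.

Let $N_0$ be the expected number of copies per task that complete the start-up. Let $N_j$ be the expected number that pass stage $j$, and $c_j$ the expected time per task spent in stage $j$. With sums over the copies that enter stage $j$,

$$
N_j=\frac1n\,\mathbb E\sum G(\Theta),\qquad c_j=\frac1n\,\mathbb E\sum m(\Theta).\tag{2}
$$

A copy killed at the moment it passes a stage counts as entering the next with $\Theta=0$. We also have

$$
1\le N_k\le\dots\le N_0\le\mathbb E[R],\qquad \Delta N_0+\sum_jc_j\le\mathbb E[C].\tag{3}
$$

**Small execution times.** For $\lambda\ge0$, let

$$\phi_\lambda=\sup_{\ell>0}\frac{\mathbb E[e^{-\lambda X};\,X\le\ell]}{\ell}.$$

The case $\lambda>0$ is needed only for Theorem 3. When $G(\theta)>0$, let $y(\theta)=\mathbb E[Y\mid Y\le\theta]$. This function is nondecreasing, and $y(\theta)\le m(\theta)$.

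**Lemma 2.** *We have $1/(2\phi_0)\le\psi\le1/\phi_0$. For $\lambda\ge0$ and $\theta\le\infty$ with $G(\theta)>0$,*

$$
\mathbb E[e^{-\lambda Y};\,Y\le\theta]^k\le2\phi_\lambda e^{\lambda\Delta}\big(\Delta+k\,y(\theta)\big).\tag{4}
$$

*Proof.* The bound $\psi\le1/\phi_0$ follows from $\min(X,\ell)\le\ell$. In particular $\phi_\lambda\le\phi_0<\infty$.

Suppose a measure $\nu$ on $(0,\infty)$ has mass $M>0$ and satisfies $\nu(0,\ell]\le\phi\ell$ for all $\ell$. Then the mean of $\nu/M$ is at least

$$\int_0^\infty(1-\phi\ell/M)^+\,d\ell=\frac{M}{2\phi}.$$

Apply this first to the law of $X$ restricted to $(0,\ell]$. It gives $\mathbb E[\min(X,\ell)]\ge\mathbb E[X\mid X\le\ell]\ge F_X(\ell)/(2\phi_0)$, so $\psi\ge1/(2\phi_0)$.

Next apply it, with $\phi=\phi_\lambda$, to the law of $X$ weighted by $e^{-\lambda X}\mathbf 1\{Y_1,\dots,Y_k\le\theta\}$. The mass is $e^{-\lambda\Delta}\,\mathbb E[e^{-\lambda Y};Y\le\theta]^k$. After normalization, each stage has the law of $Y$ given $Y\le\theta$, reweighted by the nonincreasing function $e^{-\lambda Y}$. Such a reweighting cannot raise the mean. The mean of $X$ is therefore at most $\Delta+ky(\theta)$, which proves (4). ∎

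For each task, call a copy that completes it the *winner*, breaking ties arbitrarily. Let $w$ be the expected execution time of the winner, averaged over the tasks. Then $w\le\min\{\mathbb E[T],\mathbb E[C]\}$.

**Lemma 3.** *If $N_0$ and $c=\mathbb E[C]$ are finite, then for every $\lambda\ge0$,*

$$e^{-\lambda w}\le N_0^{\beta}\,\big(2\phi_\lambda c/W\big)^{W}.$$

*Proof.* Give a copy that passes stage $j$ the weight $e^{-\lambda(Y_1+\dots+Y_j)}$. Let $M_j$ be the expected total weight per task, with $M_0=N_0$. In stage $j$, the weight of a copy is multiplied in conditional expectation by $\mathbb E[e^{-\lambda Y};Y\le\theta]$, evaluated at $\theta=\Theta$.

Apply Hölder's inequality to the weighted sum over copies. Then use (4), (2), the bound $y\le m$, and the fact that the weights are at most $1$. This gives

$$M_j\le M_{j-1}^{\,b}\Big(2\phi_\lambda e^{\lambda\Delta}(\Delta N_0+kc_j)\Big)^{1/k}.$$

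Iterating,

$$M_k\le N_0^\beta\,(2\phi_\lambda e^{\lambda\Delta})^W\prod_j(\Delta N_0+kc_j)^{a_j}.$$

By the weighted AM–GM inequality and (3),

$$\prod_j(\Delta N_0+kc_j)^{a_j/W}\le\Delta N_0+\frac1W\sum_jc_j\le\frac cW .$$

Counting only winners and using Jensen's inequality gives $M_k\ge e^{\lambda\Delta-\lambda w}$. The lemma follows because $W\le1$. ∎

**A sequence used in the examples.** Given $r\ge2$, put $L=\ln r$ and

$$t_j=\exp\big(-(1+\gamma)\,b^{j-1}L\big),\qquad 1\le j\le k+1 .$$

This sequence increases from $t_1=r^{-1-\gamma}$ to $t_{k+1}=r^{-\gamma}$. Hence

$$L/3\le\ln(1/t_j)\le2L.\tag{5}$$

Suppose a threshold policy has $G(\theta_j)=t_j^{1/k}$ for all $j$. Since $t_j^{1/k}=t_j/t_{j+1}$, the product defining $N_{j-1}$ telescopes, and

$$N_{j-1}\,t_j=r^{-\gamma},\qquad N_0=r.\tag{6}$$

### A.2 Proofs for independent stages

**Proof of Lemma 1.** By definition, $v_jG(\theta)\le v_{j-1}+m(\theta)$ for every $\theta$, and the case $\theta=\infty$ follows by a limit. Summing as in (2) gives $v_jN_j\le v_{j-1}N_{j-1}+c_j$. By (3),

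$$v_k\le v_0N_0+\sum_jc_j\le\mathbb E[C]+\eta\,\mathbb E[R].$$

For a threshold policy, (1) shows that $\mathbb E[C]+\eta\,\mathbb E[R]$ is obtained by running the recursion with $\theta_j$ in place of the $j$-th infimum. Threshold policies therefore approach $v_k$.

For a blind policy, the patience argument applies to the whole execution, viewed as one stage of duration $X$. It gives $\mathbb E[C]\ge\psi$, and fixed timeouts approach this value. ∎

**Proof of Theorems 1(a) and 2(a).** We may assume that $c=\mathbb E[C]$ is finite. Take $\lambda=0$ in Lemma 3. Since $\phi_0\le1/\psi$ and $W/2>0.3$,

$$1\le N_0^\beta\Big(\frac{c}{0.3\,\psi}\Big)^{1-\beta}.$$

Theorem 1(a) follows from $N_0\le r$. Theorem 2(a) is trivial if $\Delta=0$, and otherwise follows from $N_0\le c/\Delta$. ∎

**Proof of Theorem 1(b), upper bound.** Let $L=\ln r$. In view of part (a), we must prove

$$\mathbb E[C]\gtrsim\frac{\psi\,r^{-\gamma}}{1/L+L/k^2}.\tag{7}$$

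*Step 1: reductions.* Take a policy with cost $c$ and $\mathbb E[R]\le r$. Lemma 1 with $\eta=c/r$ gives a threshold policy with cost at most $3c$ and at most $3r$ expected launches. Replacing $r$ by $3r$ changes the right side of (7) by a bounded factor. So it suffices to treat a threshold policy with $N_0\le r$. From now on $c$ denotes its cost.

We may assume $\theta_1\le\dots\le\theta_k$. Indeed, permuting the thresholds does not change $N_0$. For $\theta\le\theta'$ we have

$$m(\theta)+G(\theta)m(\theta')\le m(\theta')+G(\theta')m(\theta),$$

so sorting two adjacent thresholds does not raise the cost (1).

Choose the time unit so that $2\phi_0=1$. Then $1\le\psi\le2$. Part (a) gives (7) for bounded $r$, and (7) is immediate if $c>Lr^{-\gamma}$. We may thus assume that $r$ exceeds a large absolute constant and, using part (a) again, that

$$1/r\le c\le Lr^{-1/3}.$$

*Step 2: the sum to be bounded.* Put

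$$G_j=G(\theta_j),\quad \kappa_j=-k\ln G_j,\quad z_j=\Delta+k\,y(\theta_j),\quad u_j=N_{j-1}G_j^k,\quad s=\lceil k/L\rceil .$$

The $\kappa_j$ are nonincreasing and the $z_j$ are nondecreasing. By (4) and (1),

$$G_j^k\le z_j,\qquad\sum_jN_{j-1}z_j\le kc.\tag{8}$$

Iterating the identity $N_j=N_{j-1}^{\,b}u_j^{1/k}$ gives $1=N_0^\beta\prod_ju_j^{a_j}$. By the AM–GM inequality,

$$r^{-\gamma/2}\le\prod_j\big(\sqrt{u_j}\big)^{a_j/W}\le\frac1{Wk}\sum_j\sqrt{u_j}.$$

We will show that

$$\sum_j\sqrt{u_j}\lesssim s\sqrt{cL}.\tag{9}$$

This implies $r^{-\gamma}\lesssim cL(s/k)^2\le2c\,(1/L+L/k^2)$, which gives (7).

*Step 3: early and late stages.* By (8), the Cauchy–Schwarz inequality and $k\le sL$, any set $S$ of at most $2s$ stages satisfies

$$\sum_{j\in S}\sqrt{u_j}\le\sum_{j\in S}\sqrt{N_{j-1}z_j}\le\sqrt{2skc}\le s\sqrt{2cL}.\tag{10}$$

This handles the stages $j>k-2s$.

Let $j_0$ be the first stage with $\kappa_j\le3L$. It exists because the average of the $\kappa_j$ is $\ln N_0\le L$. For $j<j_0$ we have $u_j\le r^{-2}\le c/L$. These stages contribute at most $k\sqrt{c/L}\le s\sqrt{cL}$.

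It remains to treat $J=\{j_0,\dots,k-2s\}$, which we may assume is nonempty.

*Step 4: two estimates for the middle stages.* For $j\le k-s+1$, the start-up and stages $j,\dots,j+s-1$ together cost at least $\Delta+s\,y(\theta_j)$. Hence

$$G_j^k\le z_j\le cL\le L^2r^{-1/3}\le r^{-1/4}.$$

It follows that over any $s$ consecutive stages in this range, the sequence $N_j$ is multiplied by at most $q:=e^{-1/4}$.

Split $\{j_0,\dots,k\}$ into consecutive blocks $J_0,J_1,\dots$ of $s$ stages each, the last possibly shorter. Let $A_h$ be the total cost of the stages in $J_h\cup J_{h+1}$. Then $\sum_hA_h\le2c$.

Take $i\in J\cap J_h$. At least a fraction $1-q$ of the copies entering stage $i$ are killed in stages $i,\dots,i+s-1$. Each waits at least $\theta_i$ in the stage where it is killed. Thus

$$(1-q)\,N_{i-1}\theta_i\le A_h.\tag{11}$$

For $i\ge2$, splitting the event $Y\le\theta_i$ at $\theta_{i-1}$ gives $y(\theta_i)\le y(\theta_{i-1})+\theta_i(1-G_{i-1}/G_i)$. Since $1-x\le\ln(1/x)$,

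$$z_i-z_{i-1}\le\theta_i\,(\kappa_{i-1}-\kappa_i).\tag{12}$$

Let $D_h$ be the sum of $\kappa_{i-1}-\kappa_i$ over $i\in J\cap J_h$ with $i>j_0$. Then $\sum_hD_h\le\kappa_{j_0}\le3L$.

*Step 5: summation.* For $j\in J$,

$$\sqrt{u_j}\le\sqrt{N_{j-1}z_{j_0}}+\sqrt{N_{j-1}(z_j-z_{j_0})}.$$

If $j\in J\cap J_t$, then $i=j-ts$ lies in $J_0$, and $N_{j-1}z_{j_0}\le q^tN_{i-1}z_i$. By (10) with $S=J_0$, the first terms sum to at most

$$\sum_{t\ge0}q^{t/2}\,s\sqrt{2cL}\lesssim s\sqrt{cL}.$$

If $j\in J\cap J_t$, $i\in J_h$ and $i\le j$, then $N_{j-1}\le q^{t-h-1}N_{i-1}$. Together with (11) and (12), this gives

$$N_{j-1}(z_j-z_{j_0})\lesssim\sum_{h\le t}q^{t-h}A_hD_h .$$

Each block has at most $s$ stages. Up to an absolute constant, the second terms therefore sum to at most

$$
s\sum_t\sum_{h\le t}q^{(t-h)/2}\sqrt{A_hD_h}\ \lesssim\ s\sum_h\sqrt{A_hD_h}\ \le\ s\sqrt{6cL},
$$

where the last step is the Cauchy–Schwarz inequality. This proves (9). ∎

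**Proof of Theorem 1(b), lower bound.** We use two examples, both with $\Delta=0$. The first is the exponential distribution. By Theorem 4, whose upper bounds are proved independently below, it has gain $\gtrsim r^\gamma/L$.

For the second, let $p=1-e^{-L/(3k^2)}$ and $\theta_j=t_j/(kp)$. Let $Y$ have atoms at $\theta_1<\dots<\theta_k$ with $G(\theta_j)=t_j^{1/k}$. Put the remaining mass at $\theta_{k+1}=\max\{1,2\theta_k\}$. For $2\le j\le k$, (5) gives

$$\Pr(Y=\theta_j\mid Y\le\theta_j)=1-t_{j-1}^{1/k^2}\ge p.$$

For $j=1$ this conditional probability is $1$.

We claim that $F_X(\ell)\le2\ell$ for all $\ell$. This is clear for $\ell<\theta_1$ and for $\ell\ge\theta_{k+1}$. Suppose $\theta_j\le\ell<\theta_{j+1}$, and put $x=\theta_j/\ell\le1$. The event $X\le\ell$ forces every stage time to be at most $\theta_j$. Therefore

$$
F_X(\ell)\le e\,\mathbb E[e^{-Y/\ell};Y\le\theta_j]^k\le e\,t_j\big(1-p(1-e^{-x})\big)^k\le t_j\,e^{1-kpx/2}\le\frac{2t_j}{kpx}=2\ell .
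$$

Here we used $1-e^{-x}\ge x/2$ for $x\le1$, and $e^{1-u}\le1/u$ for $u>0$. By Lemma 2, $\psi\ge1/4$.

By (6), the policy with thresholds $\theta_1,\dots,\theta_k$ has $\mathbb E[R]=r$, and its cost is at most $\sum_jN_{j-1}\theta_j=r^{-\gamma}/p$. Its gain is at least $pr^\gamma/4\gtrsim r^\gamma\min\{1,L/k^2\}$. The better of the two examples has gain $\gtrsim r^\gamma\Lambda_k(r)$. ∎

**Proof of Theorem 2(b).** Every policy costs at least $\Delta$, so $1\le U_k(\rho)\le\rho$. We may therefore assume that $\rho$ is large. Put $\Lambda=\Lambda_k(\rho)$. Then $1/\ln\rho\le\Lambda\le1$, and $\Lambda_k(r)\asymp\Lambda$ whenever $\sqrt\rho\le r\le\rho$.

For the upper bound, Lemma 1 lets us consider a threshold policy with gain $g\ge1$. By (1), it has $\mathbb E[R]\le\mathbb E[C]/\Delta\le\rho/g$. Part (a) gives $g\le\rho^\beta/0.3$, so $\sqrt\rho\le\rho/g\le\rho$. Theorem 1(b) now yields $g\lesssim(\rho/g)^\gamma\Lambda$. Equivalently, $g\lesssim\rho^\beta\Lambda^{1-\beta}$.

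For the lower bound, let $r=(\rho/\Lambda)^{1-\beta}$, which lies in $[\sqrt\rho,\rho]$. Take the better example for Theorem 1(b). It has zero start-up time, some benchmark $\psi_0>0$, and a threshold policy with $r$ expected launches and cost $c_0\lesssim\psi_0r^{-\gamma}/\Lambda$.

Let $X_0$ be its execution time, and add a start-up time $\Delta$. The benchmark becomes

$$\psi(\Delta)=\inf_\ell\frac{\Delta+\mathbb E[\min(X_0,\ell)]}{F_{X_0}(\ell)}\ge\psi_0 .$$

This function is finite and concave, hence continuous for $\Delta>0$. The ratio $\psi(\Delta)/\Delta$ tends to $\infty$ as $\Delta\to0$, and to $1$ as $\Delta\to\infty$. Choose $\Delta$ so that the ratio equals $\rho$. The same thresholds now cost $r\Delta+c_0$, and

$$\frac{r\Delta+c_0}{\psi(\Delta)}\lesssim\frac r\rho+\frac{r^{-\gamma}}\Lambda=2\rho^{-\beta}\Lambda^{\beta-1}.$$

This is the required gain. ∎

**Proof of Corollary 1.** The AM–GM inequality gives $\Lambda_2(x)=1$, which settles $k=2$. The lower bounds on the suprema follow by letting $k\to\infty$.

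For the upper bounds, $\beta_k\le e^{-1-1/(2k)}$ implies $\beta_k\le1/e-1/(8k)$. Since $x/(1-x)$ has derivative at least $1$ on $[0,1)$, also $\gamma_k\le1/(e-1)-1/(8k)$. With $L=\ln r$,

$$r^{\gamma_k}\Lambda_k(r)\le\frac{r^{1/(e-1)}}{L}\,e^{-L/(8k)}\Big(1+\frac{L^2}{k^2}\Big)\lesssim\frac{r^{1/(e-1)}}L .$$

The same calculation applies to $U_k$, using $\Lambda_k^{1-\beta_k}\le\Lambda_k^{1-1/e}$. ∎

**Proof of Theorem 3.** Let $c=\mathbb E[C]$. Let $T_r$ be the expected maximum of $n$ independent variables distributed as $X_{1:r}$. The winner of each task is among its first $r$ copies, so

$$T_r\le\mathbb E[T],\qquad 0<\mathbb E[X_{1:r}]\le w.$$

Put $B=16\,r^\gamma c$ and apply Lemma 3 with $\lambda=1/w$. Since $2e^{1/W}/W<16$, it gives $\phi_\lambda>1/B$. Hence some $\ell>0$ satisfies

$$\mathbb E[e^{-X/w};\,X\le\ell]\ge\ell/B.\tag{13}$$

Let $\ell_0=w\ln r$. If $\ell_0\le2B/r$, take $\tau=d=0$, so that $r$ copies are launched at time $0$. The latency is $T_r$ and the cost is $r\,\mathbb E[X_{1:r}]\le rw\le2B$. Both bounds hold.

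Otherwise, take $\tau=\min\{\ell,\ell_0\}$. We claim that $F_X(\tau)\ge\tau/(2B)$. If $\ell\le\ell_0$, this follows directly from (13). If $\ell>\ell_0$, the left side of (13) is at most $F_X(\ell_0)+1/r$, so

$$F_X(\ell_0)\ge\ell_0/B-1/r\ge\ell_0/(2B).$$

Let $d=\lceil\ln r/F_X(\tau)\rceil\le2\ln r/F_X(\tau)$. A task is unfinished at time $\tau$ with probability at most $1/r$. Consequently,

$$\mathbb E[C']\le d\tau+\frac1r\cdot r\,\mathbb E[X_{1:r}]\le4B\ln r+c\le65\,r^\gamma c\ln r .$$

Finally, $\mathbb E[T']\le\tau+T_r\le w\ln r+\mathbb E[T]$, and $w\le\min\{\mathbb E[T],\mathbb E[C]\}$. ∎

**Proof of Theorem 4.** Choose the time unit so that $\mu=1$. Define $\theta_j$ by $G(\theta_j)^k=t_j$. By (6), $\mathbb E[R]=r$.

If the stage times sum to at most $\theta$, then each is at most $\theta$. Hence $G(\theta)^k\ge1-e^{-\theta}$, and so

$$G^{-1}(u)\le-\ln(1-u^k)\le3u^k\qquad\text{whenever }u^k\le0.8 .$$

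Since $t_j\le2^{-1/3}<0.8$, we obtain $\theta_j\le3t_j$ and

$$\mathbb E[Y;\,Y\le\theta_j]=\int_0^{G(\theta_j)}G^{-1}(u)\,du\le3t_j/k .$$

By (5), $1-G(\theta_j)\le\min\{1,2L/k\}$. Therefore

$$m(\theta_j)\le\frac{3t_j}k\big(1+\min\{k,2L\}\big).$$

Substituting this into (1) and using (6) gives $\mathbb E[C]\le\bar c$.

Let $T_i$ be the completion time of task $i$. Since one copy runs at a time, $\mathbb E[T_i]\le\bar c$. At any moment before $T_i$, the conditional expected remaining time has three parts, each at most $\bar c$:

- The current stage takes at most $\theta_k\le3r^{-\gamma}$.
- The remaining start-up and the later stages of the current copy take at most $\Delta+\sum_jm(\theta_j)$ in expectation.
- All later copies together take at most $\mathbb E[T_i]$ in expectation.

Thus $h(t)=\mathbb E[(T_i-t)^+]$ satisfies $h(t)\le3\bar c\,\Pr(T_i>t)=-3\bar c\,h'(t)$ almost everywhere. It follows that $h(t)\le\bar c\,e^{-t/(3\bar c)}$. Taking $t=3\bar c\ln n$ in $\mathbb E[T]\le t+nh(t)$ proves the latency bound.

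If $0<\Delta\le1/4$, then $r=\Delta^{\beta-1}\ge2$, and $r\Delta=r^{-\gamma}=\Delta^\beta$. This gives the stated bound on $\bar c$. The lower bound is Theorem 2(a) with $\psi\ge1$. ∎

### A.3 Proof for machine-dependent stages

**Proof of Theorem 5.** Let $G=\mathbb E[G_\omega]$ be the marginal c.d.f. of a stage, and define $m$ from it. The first-stage patience of a copy is independent of its machine type and of all its stage times. So (2) still holds for $j=1$. The characterization of $\psi$ and the bounds $1/(2\phi_0)\le\psi\le1/\phi_0$ involve only $F_X$, and they also still hold. Let $c=\mathbb E[C]$.

(a) Here $X=kY_1$, so

$$\psi\,G(\theta)=\psi\,F_X(k\theta)\le\mathbb E[\min(X,k\theta)]=k\,m(\theta).$$

Summing over copies gives $\psi\le\psi N_1\le kc_1\le kc$.

(b) For the upper bound, choose the time unit so that $\phi_0=1$. Then $\psi\le1$. Let $H(t)=\mathbb E[G_\omega(t)^k]$. We have

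$$G(t)^k\le H(t)\le F_X(kt)\le kt .$$

We claim that $H(\theta)\le2^{k+1}k\,m(\theta)$. Let $t^*$ be the smallest median of $G$, so that $m(\theta)\ge\min\{\theta,t^*\}/2$. For $\theta\le t^*$, the claim follows from $H(\theta)\le k\theta$. For $\theta>t^*$, it follows from $H(\theta)\le1$ and $2^{-k}\le H(t^*)\le kt^*\le2k\,m(\theta)$. In particular, $H(\theta)^{1/k}\le4\,m(\theta)^{1/k}$.

Consider a copy with first-stage patience $\theta$. By Hölder's inequality, the probability that it finishes with execution time at most $2c$ is at most

$$\mathbb E\big[G_\omega(\theta)\,G_\omega(2c)^{k-1}\big]\le H(\theta)^{1/k}H(2c)^{b}\le4\,m(\theta)^{1/k}(2kc)^b .$$

By Markov's inequality, the expected fraction of tasks whose winner has execution time at most $2c$ is at least $1/2$. Summing over copies and using Hölder's inequality once more,

$$\tfrac12\le4\,r^{b}c^{1/k}(2kc)^b\le8k\,r^bc .$$

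Hence $\psi/c\le16k\,r^b$.

For the lower bound, put $q=r^{-b}$. With probability $1-q$, a machine takes time $1$ for every stage. On the other machines, each stage independently takes time $q/r$ with probability $r^{-1/k}$, and time $q$ otherwise.

The only possible execution time below $q$ is $kq/r$, which has probability $q/r$. For $q\le\ell<k$ we have $F_X(\ell)\le q$. Thus $F_X(\ell)\le\ell$ for all $\ell$, and $\psi\ge1/2$.

Now relaunch a copy unless its first report arrives by age $q/r$, and otherwise let it finish. Each launch succeeds with probability $qr^{-1/k}=1/r$, so $\mathbb E[R]=r$. The cost is at most $r\cdot q/r+(k-1)q=kq$. The gain is therefore at least $r^b/(2k)$. ∎
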